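# A Short Proof of the Relaxed Model Adequacy Condition for Modifier Adaptation with Filter-based Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Modifier adaptation can settle at the plant optimum only if the corrected model has a minimum there. Papasavvas and Francois (2019) built the input filter into the optimization problem by duplicating the constraints. For smooth problems with exact plant gradients and linearly independent active constraint gradients, they proved that a positive definite reduced Hessian of the corrected cost then suffices for model adequacy, provided the scalar filter gain is small. This article derives that theorem from one gradient identity. After a rescaling, the constraints on the filtered input keep their slopes, while their curvatures are multiplied by the gain. The same identity gives the companion theorem on optimality upon convergence. The three lemmas of the original analysis are not used, and no constraint qualification is needed for the duplicated constraints. An example shows that the resulting bound on the gain is sharp.

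**Keywords:** Real-time optimization, modifier adaptation, model adequacy, second-order conditions.

## 1. INTRODUCTION

The operating point of an industrial process is usually computed from an imperfect model, and may therefore be suboptimal or infeasible. Real-time optimization (RTO) corrects the computation with measurements. The two-step approach does so by re-estimating model parameters. When the model structure is wrong, it reaches the plant optimum only under restrictive conditions (Forbes et al., 1994).

Modifier adaptation (MA) instead adds affine corrections to the cost and constraints, so that model and plant agree to first order at the current input (Marchetti et al., 2009). Output modifier adaptation (MAy) obtains the same agreement by correcting the outputs (Papasavvas et al., 2019). Neither scheme matches curvatures. Both thus rely on an adequacy condition: the reduced Hessian of the corrected Lagrangian should be positive definite at the plant optimum. Convex model approximations are one way to enforce it (François and Bonvin, 2013).

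Papasavvas and Francois (2019), hereafter PF, introduced the scheme KMAy, which imposes the constraints both before and after filtering. Their Theorem 1 states that limits of KMAy are Karush-Kuhn-Tucker (KKT) points of the plant. Their Theorem 2, the main result, reduces adequacy at small gains to a condition on the cost. The proofs rest on three lemmas, concerning cones of feasible directions, the Mangasarian-Fromovitz constraint qualification, and eigenvalues. The method is developed further in Papasavvas and Francois (2020) and Papasavvas (2021, Chapter 3). The proofs in these two later texts were not available to us, so all comparisons below are with PF.

This article proves both theorems, under the assumptions of Section 2, from a single formula for the gradient of a rescaled Lagrangian. Passing to the limit in this formula gives Theorem 1, and differentiating it gives Theorem 2. The multiplier used for Theorem 2, and the idea that a small gain lets the cost curvature dominate, are due to PF. The simplification lies in the rescaling, which makes the multiplier, the stationarity equation and the null space those of the plant.

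Section 2 fixes the setting, and Section 3 contains the proofs. Section 4 gives two examples, and Section 5 concludes.

## 2. REAL-TIME OPTIMIZATION WITH OUTPUT MODIFIERS

### 2.1 Optimization Problem

Plant quantities carry the subscript $p$. Gradients are row vectors, and vector inequalities hold componentwise. The plant optimum $u_p^\star$ solves

$$\min_u\ \Phi_p(u):=\phi(u,y_p(u))\quad\text{s.t.}\quad G_p(u):=g(u,y_p(u))\le 0, \tag{2.1}$$

where $u\in\mathbb R^{n_u}$ is the input and $y_p(u)$ is the steady-state output. The cost $\phi$ and the constraints $g=(g_1,\dots,g_{n_g})$, which include any input bounds, are known. The map $y_p$ is approximated by a model $y$.

**Assumption 1.** (Regularity). The maps $\phi,g,y,y_p$ are $\mathcal C^1$ on open sets containing all points considered. At every feasible point of (2.1), the gradients of the active constraints are linearly independent (LICQ).

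We recall the optimality conditions for a problem $\min f(x)$ s.t. $c(x)\le0$. Consider the system

$$c(\bar x)\le0,\qquad m^{\mathsf T}c(\bar x)=0,\qquad \lambda\nabla f(\bar x)+m^{\mathsf T}\nabla c(\bar x)=0,\qquad (\lambda,m)\ge0. \tag{2.2}$$

**Definition 1.** The point $\bar x$ is a *Fritz John point* if (2.2) has a solution $(\lambda,m)$ whose entries sum to one. It is a *KKT point* with multiplier $m$ if (2.2) holds with $\lambda=1$. It satisfies the *second-order sufficient conditions* (SCO) if, for some KKT multiplier $m$, the Hessian $\nabla^2(f+m^{\mathsf T}c)(\bar x)$ is positive definite on

$$\{d:\ \nabla c_i(\bar x)\,d=0\ \text{ whenever } m_i>0\},$$

the null space of the strongly active constraints.

This is the form of the SCO used by PF. For $\mathcal C^2$ data, it implies that $\bar x$ is a strict local minimizer (Chong and Zak, 2001, Theorem 20.3).

The proofs below use one classical result: every local minimizer of a problem with $\mathcal C^1$ data is a Fritz John point (John, 1948). Under LICQ, a Fritz John point is a KKT point, because $\lambda=0$ would make the active gradients dependent. LICQ also makes the KKT multiplier unique. We write $\mu_p$ for the multiplier of (2.1) at $u_p^\star$.

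### 2.2 Output Modifier Adaptation (MAy)

Plant outputs and their gradients are taken to be known exactly. The model *modified at* an input $w$ is

$$y_w(u):=y(u)+y_p(w)-y(w)+\big(\nabla y_p(w)-\nabla y(w)\big)(u-w).$$

It defines the cost $\Phi_w(u):=\phi(u,y_w(u))$ and the constraints $G_w(u):=g(u,y_w(u))$. Since $y_w$ and $y_p$ have the same value and Jacobian at $w$, the chain rule gives

$$X_w(w)=X_p(w),\qquad \nabla X_w(w)=\nabla X_p(w),\qquad X\in\{\Phi,G\}. \tag{2.3}$$

The subscripts $k$ and $\star$ stand for $w=u_k$ and $w=u_p^\star$. At iteration $k$, MAy solves

$$\min_v\ \Phi_k(v)\quad\text{s.t.}\quad G_k(v)\le0, \tag{2.4}$$

and applies the filtered input $u_{k+1}=u_k+K(v-u_k)$, with a gain $K\in(0,1]$.

**Assumption 2.** (Model smoothness). The modified functions $\Phi_w$ and $G_w$ are $\mathcal C^2$ in $u$.

**Remark 1.** This is the setting of PF, without the hypotheses that are not needed here. Assumption 2 is their Remark 2. PF differentiate $\phi,g,y,y_p$ without explicitly requiring continuous derivatives. That continuity makes $X_w(u)$ and $\nabla X_w(u)$ jointly continuous in $(w,u)$, and is needed only for the passage to the limit in Theorem 1. Theorem 2 uses only (2.3), Assumption 2 and the KKT conditions of the plant.

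## 3. MODEL ADEQUACY BY RESCALING THE FILTER-BASED CONSTRAINTS

### 3.1 KMAy in Terms of the Unfiltered Step

Let $v_k(u):=u_k+(u-u_k)/K$ be the point that the filter sends to $u$.

> **KMAy (PF).** Choose $u_0$ and $K\in(0,1]$. For $k=0,1,\dots$, modify the model at $u_k$ and take as $u_{k+1}$ a local minimizer of
> $$\min_u\ \Phi_k(v_k(u))\quad\text{s.t.}\quad G_k(v_k(u))\le0,\quad G_k(u)\le0. \tag{3.1}$$

Substitute $u=u_k+Kz$ and divide the second block of constraints by $K$:

$$\min_z\ \Phi_k(u_k+z)\quad\text{s.t.}\quad G_k(u_k+z)\le0,\quad \tfrac1K\,G_k(u_k+Kz)\le0. \tag{3.2}$$

The Lagrangian of (3.2) with multipliers $(\alpha,\beta)$ is that of (3.1) with multipliers $(\alpha,\beta/K)$, evaluated at $u_k+Kz$. Its gradient and Hessian, and the value and gradient of each constraint, change only by positive factors. Hence the two problems have corresponding local minimizers and KKT points, and the SCO hold for one exactly when they hold for the other.

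With weight $\lambda$ on the cost, the Lagrangian $\mathcal L$ of (3.2) satisfies

$$\nabla\mathcal L(z)=\lambda\nabla\Phi_k(u_k+z)+\alpha^{\mathsf T}\nabla G_k(u_k+z)+\beta^{\mathsf T}\nabla G_k(u_k+Kz). \tag{3.3}$$

The gain now appears only in the last argument.

### 3.2 The Two Theorems

The following two proofs are independent of each other.

**Theorem 1.** (KKT matching upon convergence). Let Assumption 1 hold and let $K\in(0,1]$. If the KMAy iterates converge to $u_\infty$, then $u_\infty$ is a KKT point of (2.1).

**Proof.** The steps $z_k:=(u_{k+1}-u_k)/K$ tend to $0$ and are local minimizers of (3.2). Let $(\lambda_k,\alpha_k,\beta_k)$ be Fritz John multipliers at $z_k$. With these multipliers, (3.3) vanishes at $z_k$, and

$$G_k(u_{k+1})\le0,\qquad \alpha_k^{\mathsf T}G_k(u_k+z_k)=\beta_k^{\mathsf T}G_k(u_{k+1})=0.$$

The multipliers lie in the unit simplex, so a subsequence converges to a point $(\lambda,\alpha,\beta)$ of that simplex. By joint continuity and (2.3), the limiting relations are (2.2) for the plant at $u_\infty$, with $m=\alpha+\beta$. Thus $u_\infty$ is a Fritz John point of (2.1), and LICQ makes it a KKT point. □

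**Remark 2.** The proof in PF starts from a limit that solves the problem modified at that limit. This is the case of a constant sequence above, for which no limit has to be taken. Taking limits of normalized multipliers is a standard device; see, e.g., McShane (1973).

We now modify the model at $u_p^\star$. By (2.3), Problem (2.4) has the multiplier $\mu_p$ there, and the null space of its strongly active constraints is

$$T:=\{d:\ \nabla G_{i,p}(u_p^\star)\,d=0\ \text{ whenever }\mu_{i,p}>0\}.$$

Set

$$h:=\mu_p^{\mathsf T}G_\star,\qquad A:=\nabla^2\Phi_\star(u_p^\star),\qquad B:=\nabla^2h(u_p^\star).$$

None of these depends on $K$. *Condition A* of PF is that the reduced Hessian of the modified cost is positive definite, that is, $A$ is positive definite on $T$.

**Theorem 2.** (Relaxed model adequacy). Let Assumptions 1 and 2 and condition A hold. Then, for every sufficiently small $K\in(0,1]$, Problem (3.1) modified at $u_p^\star$ satisfies the SCO at $u_p^\star$.

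**Proof.** Consider (3.2) at $z=0$, with $(\lambda,\alpha,\beta)=(1,0,\mu_p)$. By (2.3), the two constraint blocks have the values $G_p(u_p^\star)$ and $G_p(u_p^\star)/K$, and both have the Jacobian $\nabla G_p(u_p^\star)$. So feasibility and complementarity are inherited from the plant, and the null space of the strongly active constraints is $T$. Identity (3.3) reads

$$\nabla\mathcal L(z)=\nabla\Phi_\star(u_p^\star+z)+\nabla h(u_p^\star+Kz).$$

At $z=0$, its value is $\nabla\Phi_p(u_p^\star)+\mu_p^{\mathsf T}\nabla G_p(u_p^\star)=0$, and its derivative is $A+KB$.

Choose $a>0$ and $b\ge0$ such that $d^{\mathsf T}Ad\ge a\|d\|^2$ and $d^{\mathsf T}Bd\ge-b\|d\|^2$ on $T$. Condition A provides $a$, and $b=\|B\|_2$ is always admissible. Whenever $Kb<a$,

$$d^{\mathsf T}(A+KB)\,d\ \ge\ (a-Kb)\|d\|^2>0\qquad\text{for all } d\in T\setminus\{0\}. \qquad\square$$

### 3.3 The Exact Adequacy Condition

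The proofs of the two theorems are complete. As a by-product, (3.3) also determines exactly when the SCO hold. Write $B_i:=\nabla^2G_{i,\star}(u_p^\star)$.

**Proposition 1.** Let Assumptions 1 and 2 hold and let $K\in(0,1]$. Problem (3.1) modified at $u_p^\star$ satisfies the SCO at $u_p^\star$ if and only if $A+\sum_i\nu_iB_i$ is positive definite on $T$ for some $\nu$ with $K\mu_p\le\nu\le\mu_p$.

**Proof.** By (2.3) and (3.3), a pair $(\alpha,\beta)\ge0$ is a KKT multiplier of (3.2) at $z=0$ exactly when $\alpha+\beta$ is a plant multiplier, that is, when $\alpha+\beta=\mu_p$. For such a pair, at least one copy of constraint $i$ is strongly active exactly when $\mu_{i,p}>0$. The null space is therefore always $T$. Differentiating (3.3) gives

$$\nabla^2\mathcal L(0)=A+\sum_i\nu_iB_i,\qquad \nu:=\alpha+K\beta=\mu_p-(1-K)\beta.$$

As $\beta$ ranges over $0\le\beta\le\mu_p$, the vector $\nu$ ranges over $K\mu_p\le\nu\le\mu_p$. □

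**Remark 3.** The choice $\nu=\mu_p$ is the adequacy condition of MAy, namely the SCO for (2.4). A model adequate for MAy is thus adequate for KMAy at every gain. Theorem 2 uses the opposite corner, $\nu=K\mu_p$. Lowering the gain enlarges the range of $\nu$, and so never destroys the SCO.

## 4. ILLUSTRATIVE EXAMPLES

Let $u=(s,t)\in[-1,1]^2$. The first output is the cost, and the second must be nonpositive. The plant is

$$y_p(u)=(t+s^2,\ -t).$$

Its optimum is the origin, where the bounds are inactive, the output constraint has multiplier $1$, and $T$ is the $s$-axis. Both models below agree with the plant to first order at the origin, so modifying them there changes nothing.

### 4.1 Sharpness of the Bound on the Gain

For $0<a<b$, take

$$y(u)=\big(t+\tfrac a2s^2,\ -t-\tfrac b2s^2\big).$$

The restrictions of $A$ and $B$ to $T$ are $a$ and $-b$. The model is inadequate for MAy because $a-b<0$, whereas the proof of Theorem 2 gives the SCO for KMAy when $K<a/b$.

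Now let $a/b\le K\le1$, and consider $z=(s,-Kbs^2/2)$ for small $s$. The two copies of the output constraint in (3.2) take the values $(K-1)bs^2/2\le0$ and $0$, so $z$ is feasible. Its cost is $(a-Kb)s^2/2\le0$. The origin is therefore not a strict local minimizer, and the bound $Kb<a$ cannot be improved in terms of $a$ and $b$.

### 4.2 Adequacy without Condition A

Take $y(u)=(t,\ -t+s^2/2)$. The restrictions of $A$ and $B$ to $T$ are $0$ and $1$. Condition A fails, yet the model is adequate for MAy, and hence for KMAy at every gain by Remark 3.

Together, the two examples show that neither condition A nor adequacy for MAy implies the other. The condition of Proposition 1 covers both.

## 5. CONCLUSIONS

When KMAy is written in terms of the unfiltered step, the constraints on the filtered input have the slopes of the plant and $K$ times the curvatures of the modified model. Under the stated smoothness and LICQ assumptions, this observation proves the adequacy theorem of Papasavvas and Francois in a few lines, with a sharp bound on the gain. It also gives KKT matching upon convergence. The analysis of feasible cones and the constraint qualification for the duplicated problem are no longer needed, and the eigenvalue lemma reduces to one inequality. As in the original work, adequacy is a local property at the plant optimum and does not by itself guarantee that the iterates converge.
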